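# THE STATIONARY POINTS OF CONCAVE QUADRATIC PROGRAMS IN ORIENTED MATROIDS

Claude

*Autonomous unpublished manuscript*

The quadratic programming problem of oriented matroids abstracts the minimization of a convex quadratic function. Here the same function is maximized, or equivalently a concave one is minimized, over a nonempty bounded region. A stationary vertex always exists if the quadratic part has rank at most one. For rank two there may be none, even if the oriented matroid is realizable over the rationals.

For generic programs the possible numbers of stationary points of each index are determined: the Euler relation is the only restriction. For rational realizations of quadratic rank two it is shown that finding a stationary point is PPAD-hard, and that deciding whether there is a stationary vertex is NP-hard.

AMS subject classification: 52C40, 90C20, 90C33, 68Q17.

## 1. Introduction

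Bland [3] showed that linear programming (LP) can be carried out in an oriented matroid (OM). Morris and Todd [11] defined symmetric and positive semidefinite OMs, and Todd [14] proved the duality theorem of convex quadratic programming (QP) for them. Klafszky and Terlaky [9] obtained this theorem from a criss-cross method. Fukuda and Terlaky [6] later proved a duality theorem under weaker conditions, which do not include symmetry.

Over the reals symmetry matters most when convexity fails. It supplies an objective function, and so a concave QP over a polytope has an optimal vertex. In the generic case its Karush–Kuhn–Tucker (KKT) points satisfy the Morse inequalities. We ask how much of this follows from the symmetry of the OM. As far as we know, this question has not been considered.

The linear case suggests that much should survive. Improving pivots can cycle in an OM program [5], but only in a nonrealizable one, and a feasible bounded program has an optimal vertex nevertheless [3]. We show that in the quadratic case only the Euler relation survives, even for realizable OMs. The complexity is also affected. Finding a KKT point of an ordinary QP over a polytope is complete for CLS = PPAD ∩ PLS (Fearnley, Goldberg, Hollender and Savani [4]). The realizable OM problem turns out to be PPAD-hard, so it has no polynomial reduction to the ordinary one unless PPAD ⊆ PLS.

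Several known ideas are used. For the Euclidean distance function on a real polyhedron the Euler relation is an identity for normal cones; see Hug and Kabluchko [8]. Our proof for OMs follows the orientation argument of complementary pivoting (see Todd [12, 13]). The simulation of a piecewise linear map by an LP is taken from Mehta [10], and similar geometrically decreasing weights are used in [4]. The short description of a polygonal parabola by repeated folding goes back to Ben-Tal and Nemirovski [1] and Yarotsky [15]. The new step is to perturb the primal and the dual constraints by different amounts without changing the symmetric OM.

The second section contains the definitions and the Main Theorem. The Euler relation is proved in the third section and the construction is presented in the fourth. The fifth section completes the proof and gives a small example.

**Oriented matroids, facts used.** The reader is assumed to know circuits, cocircuits, cycles, composition, elimination and orthogonality [2]. Signed sets are written as sign vectors, and are identified with their supports in inclusions. The fundamental circuit $C(B,x)$ of a base $B$ is taken positive on $x$. We need three further facts.

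(F1) Every element of a cycle belongs to a circuit whose nonzero signs agree with those of the cycle.

(F2) Let $\chi$ be the chirotope of an OM of rank $n$. A spanning set $W=(w_0,\dots,w_n)$ contains one circuit up to sign, and its entries are $(-1)^i\chi(W\setminus w_i)$. The restriction to a spanning set of $n+2$ elements is realizable.

(F3) The lexicographic extension by $f=[x_1^{\sigma_1},\dots,x_m^{\sigma_m}]$ gives each cocircuit $Y$ the value $Y(f)$ equal to the first nonzero $\sigma_iY(x_i)$, or zero if there is none. A set of old elements spans $f$ iff it spans every $x_i$.

## 2. Symmetry and concavity

Let $E=S\cup T$, where $S=\{s_1,\dots,s_n\}$ and $T=\{t_1,\dots,t_n\}$. The elements $s_i$ and $t_i$ are *partners*. A set is *complementary* if it contains no two partners. Write $S_I=\{s_i: i\in I\}$, and similarly $T_I$. The *switch* of a sign vector $(x,y)$ on $S\cup T$ is $(-y,x)$.

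**Definition 2.1** ([9, 11]). An OM $M$ of rank $n$ on $E$ with a complementary base is *bisymmetric* if its circuits are the switches of its cocircuits.

**Definition 2.2.** A bisymmetric $M$ is *concave* if it has no cycle $K$ with $K(s_i)K(t_i)\ge0$ for all $i$ and $K(s_i)K(t_i)>0$ for some $i$.

Thus the concave OMs are exactly the positive semidefinite OMs of [9] with the signs reversed on $T$.

**Definition 2.3.** A *program* is an OM $\hat M$ of rank $n$ on $E\cup\{e\}$ with the following properties.

(a) $M=\hat M\setminus e$ is concave.

(b) (Feasibility.) Some circuit is positive on $e$ and nonnegative on $S$.

(c) (Boundedness.) Every cycle of $M$ which is nonnegative on $S$ vanishes on $S$.

Its *quadratic rank* is $\operatorname{rank}S+\operatorname{rank}T-n$. It is *generic* if every circuit containing $e$ has $n+1$ elements.

**Definition 2.4.** A *stationary point* is a nonnegative complementary circuit $X$ containing $e$. Its *index* is $|X\cap S|-\operatorname{rank}_{M/T}(X\cap S)$. A *stationary vertex* is a stationary point of index 0.

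**Realizations.** Let $A,A'$ be $n\times d$ matrices of rank $d$, let $Q$ be a $d\times d$ matrix, and let $b\in\mathbb R^n$, $c\in\mathbb R^d$. The sign vectors of the space
$$\{(x,y,\theta):\ x=A\xi+\theta b,\quad A'^{\top}y=\theta c-Q\xi\ \text{ for some }\xi\}$$
are the cycles of an OM $\hat M$ of rank $n$ on $S\cup T\cup\{e\}$. Put $P=\{\xi:A\xi+b\ge0\}$. Call $(\xi,y)$ a *stationary pair* if
$$\xi\in P,\qquad y\ge0,\qquad y^\top(A\xi+b)=0,\qquad A'^\top y=c-Q\xi .$$
Stationary points correspond to stationary pairs of minimal support. The index is the dimension of the smallest face of $P$ containing $\xi$. By (F1), a stationary vertex exists iff $\xi$ is a vertex of $P$ for some stationary pair.

The data are *classical* if $A'=A$ and $Q$ is symmetric and positive semidefinite. The stationary pairs are then the KKT pairs for minimizing $c^\top\xi-\frac12\xi^\top Q\xi$ over $P$. Vectors with $\theta=0$ satisfy $x^\top y'=x'^\top y$ and $x^\top y\le0$. Hence $M$ is concave, and the quadratic rank is $\operatorname{rank}Q$.

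Rational data are *admissible* if $P$ is nonempty and bounded and $M=\hat M\setminus e$ is also the OM of some classical data. Admissible data define a program. The following lemma will be used to produce them.

**Lemma 2.5.** *Let $|I|=|J|$. The set $(S\setminus S_I)\cup T_J$ is a base iff the rows of $A_I$ are independent, the rows of $A'_J$ are independent, and $\xi'^\top Q\xi$ is a nondegenerate pairing of $\xi\in\ker A_I$ with $\xi'\in\ker A'_J$. If $(A,A',Q)$ moves continuously and the bases do not change, then $M$ does not change.*

**Proof.** The set is dependent iff the system $A_I\xi=0$, $A_J'^\top y_J=-Q\xi$ has a nonzero solution. So it is independent iff $A'_J$ has independent rows and no nonzero $\xi\in\ker A_I$ has $Q\xi\perp\ker A'_J$. These conditions force $\dim\ker A_I\le d-|J|$, and the first statement follows. The second holds because a Plücker coordinate cannot change sign without vanishing. ∎

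**Main Theorem.** *Programs are concave, feasible and bounded, as in Definition 2.3.*

(a) *If a generic program has $m_i$ stationary points of index $i$, then $\sum_i(-1)^im_i=1$, and $m_i=0$ for $i$ greater than the quadratic rank.*

(b) *Every program of quadratic rank at most one has a stationary vertex.*

(c) *Let $k\ge1$, and let $m_0,\dots,m_k$ be nonnegative integers with $\sum_i(-1)^im_i=1$. Then some admissible data define a generic program of quadratic rank $k$ with exactly $m_i$ stationary points of index $i$, for each $i$.*

(d) *For admissible data of quadratic rank two, finding a stationary point is PPAD-hard, and deciding whether a stationary vertex exists is NP-hard.*

The sequence $(0,0,1)$ gives a program without a stationary vertex. The sequence $(2,0,0,1)$ gives two stationary vertices and no saddle of index one.

## 3. The Euler relation

Complementary $n$-sets are ordered by their subscripts.

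**Lemma 3.1.** *If $M$ is concave, then $\chi$ has the same value on all complementary bases.*

**Proof.** Otherwise take complementary bases $D=(d_i)$ and $D'=(d'_i)$ with $\chi(D')=-\chi(D)$ which differ in as few places as possible. No third complementary base lies in $D\cup D'$, since it would be closer to both. For $d'_i\ne d_i$ put $C_i=C(D,d'_i)$.

Suppose $d_i\in C_i$ for some such $i$. Then $D'=D-d_i+d'_i$. By (F2), $C_i$ has equal signs on $d_i$ and $d'_i$, contradicting concavity.

So $d_i\notin C_i$ for all such $i$. Fix one of them. As $D'$ is independent, $C_i$ contains some $d_j\notin D'$, and $D-d_j+d'_i$ is a base. By bisymmetry, the partners of its complement form a base. This base is $D-d_i+d'_j$, so $d_i\in C_j$. Exchanging both $i$ and $j$ therefore gives a complementary base, which must be $D'$. By (F2),
$$\chi(D')=-C_i(d_j)\,C_j(d_i)\,\chi(D).$$
Hence $C_i(d_j)=C_j(d_i)=:\alpha$, and the cycle $C_i\circ(\alpha C_j)$ contradicts concavity. ∎

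**Proof of part (a).** By feasibility and (F1), $\hat M/T$ has a positive circuit $S_I\cup e$. By genericity $S_I$ is a base of $M/T$. Let $J$ be the complement of $I$. Bisymmetry identifies $M|T$ with the dual of $M/T$. So $T_J$ is a base of $M|T$, and $B_0=S_I\cup T_J$ is a complementary base. The circuit $X_0=C(B_0,e)$ is positive on $S_I$.

Extend $\hat M$ by $f=[t_j^-:j\in J]$, which is a loop if $J$ is empty. Then $K_0=T_J\cup f$ is a positive circuit. Every circuit through $e$ still has $n+1$ elements. Indeed, let $Z\cup\{e,f\}$ be a circuit with $|Z|\le n-2$. By (F3), $Z\cup e$ spans $T$ while $Z$ does not. Then $Z\cup t$ spans $e$ for some $t\in T$, contrary to genericity.

Call a base $B\subset E\cup f$ *feasible* if $B\cup e$ is a positive circuit. For a complementary $n$-set $D$ put $W=(w_0,\dots,w_n)=(f,D)$ and
$$\Delta(D)=\sum_{i:\ W\setminus w_i\text{ feasible}}(-1)^i\chi(W\setminus w_i).$$
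In the sum of $(-1)^{|D\cap S|}\Delta(D)$ over all $D$, a term with $i\ge1$ cancels the term obtained by replacing $w_i$ with its partner. Thus
$$\sum_D(-1)^{|D\cap S|}\Delta(D)=\sum_{D\text{ feasible}}(-1)^{|D\cap S|}\chi(D).\tag{1}$$

Suppose that $W$ contains a feasible base, and let $\pm K$ be the circuit in $W$. Realize $W\cup e$ by vectors. The nonnegative dependencies with coefficient 1 on $e$ form a segment or a half-line, whose ends are the feasible bases in $W$. For a segment, the two omitted elements have opposite signs in $K$, so $\Delta(D)=0$ by (F2). A half-line occurs iff $K$ can be chosen positive.

We show that a half-line forces $K=K_0$. Eliminating $f$ against $-K_0$, if necessary, gives a cycle of $M$ which agrees with $K$ on $S$. So boundedness gives $K\subset T\cup f$. Suppose $K\ne K_0$. Then there is a circuit $Z\subset T$ with $Z^+\subset W$ and $Z^-\subset B_0$: take $Z=K$ if $f\notin K$, and otherwise eliminate $f$ between $K$ and $-K_0$.

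By bisymmetry there is a cocircuit $Y$ with $Y(s_i)=Z(t_i)$ which vanishes on $T$. In the extension, $Y(f)=0$ by (F3) and $Y(e)\ne0$ by genericity. Since $Y\le0$ on $W$, orthogonality to a positive circuit through $e$ in $W\cup e$ gives $Y(e)=+$. Since $Y\ge0$ on $B_0$, orthogonality to $X_0$ gives $Y(e)=-$. This is a contradiction.

So $K=K_0$ and $T_J\subset D$. As $D\cap S$ spans $M/T$, we get $D=B_0$. Conversely, $B_0\cup f$ contains a feasible base, by (F1) applied to $K_0\circ X_0$. Since $K_0$ is positive, (F2) gives $\Delta(B_0)=\chi(B_0)$.

The left side of (1) is therefore $(-1)^{|I|}\chi(B_0)$. The stationary points are the circuits $D\cup e$ with $D$ feasible, and their indices are $|D\cap S|-|I|$. The Euler relation now follows from Lemma 3.1. Finally, $|D\cap S|\le\operatorname{rank}S$ and $|I|=n-\operatorname{rank}T$, which bounds the index. ∎

**Proof of part (b).** If $e$ is a loop, it is itself a stationary vertex. Otherwise take a circuit $X$ as in Definition 2.3(b), and extend $X\setminus e$ to a base $B=\{x_1,\dots,x_n\}$ of $M$. Replace $e$ by $e'=[e^+,x_1^-,\dots,x_n^-]$. By (F3) the result is generic, and $C(B,e')$ shows that it is feasible. Part (a) gives $m_0=1+m_1>0$.

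Let $D\cup e'$ be a stationary vertex. By (F3), the nonzero signs of $C(D,e)$ on $D$ agree with those of $C(D,e')$. Hence $C(D,e)$ is a stationary vertex of $\hat M$. ∎

## 4. A construction

The quadratic term will be almost cancelled by convex piecewise linear functions with very many pieces. What is left of the gradient will approximate a small multiple of a prescribed vector field. The essential point is that the permitted size of this multiple does not depend on the number of pieces. All norms are maximum norms.

**Definition 4.1.** A *network* computes a map $G:[-1,1]^k\to\mathbb R^k$ by
$$z_g=\max\bigl(0,\lambda_g(u,z_1,\dots,z_{g-1})\bigr)\quad(g=1,\dots,N),\qquad G_i(u)=\gamma_i(u,z),$$
where the $\lambda_g$ and $\gamma_i$ are rational affine functions. The vector of gate values is denoted by $z(u)$.

**Definition 4.2.** A *staircase* is a nondecreasing step function $\varphi$ on $(-3,3)$ with finitely many jumps. Its value at a jump is the closed interval between the two limits. A *formulation* of $\varphi$ is a rational polytope $\Gamma$ of points $(\ell,v)$, given by inequalities, together with a rational linear function $\kappa(v)$. For each $\ell\in(-3,3)$ the minimum of $\kappa$ over $\{v:(\ell,v)\in\Gamma\}$ must be attained at a unique point. The minimum value, as a function of $\ell$, must have subdifferential $\varphi(\ell)$.

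**Construction.** Fix a network. Choose successively integers $H_g$ greater than $\max(0,\lambda_g)$ on $[-1,1]^k\times\prod_{h<g}[0,H_h]$.

Let $\mathcal J$ consist of the numbers $1,\dots,k$ and their unordered pairs. Let $a_i$ be the $i$th unit vector. For a pair $j=\{i,i'\}$ put $a_j=a_i+a_{i'}$ and $\gamma_j=0$. Take positive rational weights $w_j$ such that $1\le w_i\le2$ and the weights of the pairs have sum at most $1/10$. Put
$$Q_0=\sum_{j\in\mathcal J}w_ja_ja_j^\top,\qquad \ell_j^{\varepsilon}(u,z)=a_j^\top u+\varepsilon\gamma_j(u,z).$$
For each $j$ take a staircase $\varphi_j$ with a formulation $(\Gamma_j,\kappa_j)$. In the variables $\xi=(u,z,(v^j)_{j\in\mathcal J})$ write the inequalities
$$-1\le u_i\le1,\qquad 0\le z_g\le H_g,\qquad z_g\ge\lambda_g,\qquad(\ell_j^\varepsilon,v^j)\in\Gamma_j$$
as $A(\varepsilon)\xi+b(\varepsilon)\ge0$. With positive costs $\mu_g$, the data are
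$$A=A(\varepsilon),\quad A'=A(\varepsilon'),\quad b=b(\varepsilon),\quad \xi'^\top Q\xi=u'^\top Q_0u,\quad c^\top\xi=\sum_g\mu_gz_g+\sum_jw_j\kappa_j(v^j).$$

**Theorem 4.3.** *There are weights $w_j$ and a number $\varepsilon_0>0$, depending only on the network, such that the data are admissible of quadratic rank $k$ for all formulations, all rational costs and all rational $\varepsilon,\varepsilon'\in(0,\varepsilon_0]$. For $k=2$ the weights and $\varepsilon_0$ can be computed in polynomial time.*

**Proof.** Take $\varepsilon_0$ so small that $\varepsilon_0|\gamma_i|<1$ on the box of the variables $u,z$. Then $|\ell_j^\varepsilon|<3$, and $P$ is nonempty and bounded. For $\varepsilon'=\varepsilon$ the data are classical, of quadratic rank $k$. By Lemma 2.5 it suffices to make the bases independent of $(\varepsilon,\varepsilon')\in(0,\varepsilon_0]^2$.

Call the linear parts of $u_i$, $z_g$, $z_g-\lambda_g$ and $\ell_j^\varepsilon$ the *core forms*. For a set $F$ of core forms let $K_F(\varepsilon)$ be their common kernel in the $(u,z)$-space. Let $U_F(\varepsilon)$ be its projection to the $u$-space. The minors of the matrix of core forms are polynomials in $\varepsilon$. Take $\varepsilon_0$ below the positive roots of all the nonzero ones. Then $\dim K_F$ is constant on $(0,\varepsilon_0]$, and so is
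$$\dim U_F=\dim K_F-\dim K_{F\cup\{u_1,\dots,u_k\}}.$$

Let $I$ be a set of rows of $A(\varepsilon)$. The rows of $I$ which come from $\Gamma_j$ define a linear space $V_j$ of vectors $(\ell,v)$, independent of $\varepsilon$. Let $F$ consist of the core forms of the other rows of $I$, together with those $\ell^\varepsilon_j$ for which $\ell$ vanishes on $V_j$. Then $\ker A(\varepsilon)_I$ projects onto $K_F(\varepsilon)$, with fibres of constant dimension. So this kernel has constant dimension, and its image in the $u$-space is $U_F(\varepsilon)$.

Let $F'$ belong to a set $J$ in the same way. The condition of Lemma 2.5 says that both kernels and both images have dimension $d-|I|$, and that $Q_0$ pairs the images nondegenerately. It remains to secure the following property, which does not involve the formulations.

$(*)$ *If $\dim U_F=\dim U_{F'}$, then $Q_0$ pairs $U_F(\varepsilon)$ and $U_{F'}(\varepsilon')$ nondegenerately for all $\varepsilon,\varepsilon'\in(0,\varepsilon_0]$.*

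By Cramer's rule $U_F(\varepsilon)$ has, for small $\varepsilon>0$, a Plücker vector which is polynomial in $\varepsilon$. Dividing by the lowest power of $\varepsilon$ shows that it tends to a subspace $U_F^0$ of the same dimension as $\varepsilon\to0$.

Any two subspaces of equal dimension are paired nondegenerately by some symmetric matrix. Indeed, extend a basis of their intersection to bases of both, and prescribe the pairing of these two bases to be the identity. The matrices $a_ja_j^\top$ form a basis of the symmetric matrices. Therefore generic rational weights pair all the finitely many limits of equal dimension nondegenerately. Now $(*)$ follows by continuity, after decreasing $\varepsilon_0$.

Let $k=2$. After clearing denominators, the core minors have degree at most two and integer coefficients bounded by $2^L$, where $L$ is computable and polynomially bounded. Since $Q_0$ is positive definite, only lines need attention. Each line $U_F(\varepsilon)$ is spanned by a vector $p+\varepsilon\tilde p(\varepsilon)$, where $p\ne0$ is integral, $\|p\|\le2^L$ and $\|\tilde p(\varepsilon)\|\le2^{L+1}$. Put $\tau=2^{-2L-4}$ and $(w_1,w_2,w_{12})=(1,1+\tau,\tau^2)$. Then
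$$p^\top Q_0p'=p^\top p'+\tau\,p_2p_2'+\tau^2(p_1+p_2)(p_1'+p_2').$$
The three integer coefficients do not all vanish, since otherwise every symmetric matrix would pair $p$ and $p'$ to zero. They are bounded by $2^{2L+2}$, so $|p^\top Q_0p'|\ge\tau^2/2$. The terms containing $\varepsilon$ or $\varepsilon'$ contribute at most $\varepsilon_0/\tau$. Thus $\varepsilon_0\le\tau^4$ gives $(*)$, and it also excludes the roots of the minors. ∎

**Choice of parameters.** Let $\delta\le1/2$ be a power of two, and let $\psi$ be the staircase which rounds to the nearest multiple of $\delta$. From now on
$$\varphi_j=\psi\ \text{ for pairs } j,\qquad |\varphi_i(\ell)-\ell|\le\tfrac32\delta\ \text{ for } i=1,\dots,k.$$
In particular all staircase values have absolute value at most 4. Let $\Lambda\ge1$ be an integer bound for the coefficients of the network. We take rational numbers
$$0<\mu\le\frac\delta{20},\qquad\mu_g=\mu(8\Lambda)^{-g},\qquad0<\varepsilon'\le\min\Bigl(\varepsilon_0,\frac{\mu_N}{32k\Lambda}\Bigr).$$

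Let us write out the equation $A'^\top y=c-Q\xi$ for a stationary pair, abbreviating $\ell_j=\ell_j^\varepsilon(u,z)$. By LP duality, its $v^j$-components say that $v^j$ minimizes $w_j\kappa_j$ at $\ell_j$, and that the multipliers of $\Gamma_j$ are dual optimal. These multipliers contribute $-w_j\eta_j\nabla\ell_j^{\varepsilon'}$ to the other components, where $\eta_j\in\varphi_j(\ell_j)$. Every $\eta_j\in\varphi_j(\ell_j)$ arises from some dual optimal multipliers.

Let $\alpha_g,\beta_g,\zeta_g$ be the multipliers of $z_g\ge0$, $z_g\ge\lambda_g$ and $z_g\le H_g$. Let $\nu_i$ be the multiplier of $u_i\ge-1$ minus that of $u_i\le1$. The remaining components are
$$\alpha_g+\beta_g-\zeta_g=\mu_g+\sum_{h>g}\beta_h\frac{\partial\lambda_h}{\partial z_g}+\varepsilon'\sum_iw_i\eta_i\frac{\partial\gamma_i}{\partial z_g},\tag{2}$$
$$\sum_{j}w_j(\eta_j-a_j^\top u)a_j+r=\nu,\qquad r:=\sum_g\beta_g\nabla_u\lambda_g+\varepsilon'\sum_iw_i\eta_i\nabla_u\gamma_i.\tag{3}$$

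**Lemma 4.4.** *Every stationary pair satisfies $z=z(u)$, $\|r\|<\mu$ and*
$$|\eta_i-u_i-\nu_i/w_i|\le\delta/10\qquad(i=1,\dots,k).\tag{4}$$
*If $u_iG_i(u)\ge0$ holds on the cube whenever $|u_i|=1$, then every stationary pair also satisfies $\|G(u)\|\le2\delta/\varepsilon$.*

**Proof.** We show $\beta_g\le2\mu_g$ by downward induction. The first sum in (2) has absolute value at most $2\Lambda\mu_g/(8\Lambda-1)\le\frac27\mu_g$. The last term has absolute value at most $\mu_N/4$. So the right side lies in $(0,2\mu_g)$.

Hence $\alpha_g+\beta_g>0$, and one of the lower bounds on $z_g$ is tight. This gives $z_g=\max(0,\lambda_g)<H_g$, so $\zeta_g=0$ and $\beta_g\le2\mu_g$. In the same way $\|r\|\le\frac27\mu+\frac14\mu<\mu$.

The pairs contribute at most $\delta/20$ to a component of (3), and (4) follows. Since $\ell_i=u_i+\varepsilon G_i(u)$, we obtain $|\varepsilon G_i(u)-\nu_i/w_i|\le2\delta$. Under the boundary condition we have $\nu_iG_i(u)\le0$, which proves the last statement. ∎

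## 5. Applications

### 5.1. Prescribed stationary points

**Proof of part (c).** *The network.* Mark $\sum m_i$ points with dyadic coordinates in $(-1,1)^k$, any two of which differ in every coordinate. Assign a sign vector $\sigma\in\{\pm1\}^k$ to each, so that $m_i$ of the points receive exactly $i$ minus signs. If $k=1$, let the signs alternate along the line, beginning with $+$. Choose a power of two $\rho$ such that, for each $i$, the intervals $[p_i-3\rho,p_i+3\rho]$ of the marked points $p$ are disjoint and lie in $(-1,1)$.

Put $G^0(u)=u$ on the boundary of the cube, and $G^0_i(u)=\sigma_i(u_i-p_i)$ on each small cube $\|u-p\|\le\rho$. The degrees on the boundaries of the small cubes have sum $\sum(-1)^im_i=1$, which is the degree on the outer boundary.

Hopf's extension theorem [7, Chapter 5] states that a map of degree zero from the boundary of a compact connected oriented $k$-manifold to the sphere $S^{k-1}$ extends to the manifold. So for $k\ge2$ the map $G^0$ extends continuously without further zeros. For $k=1$ this is obvious. After rescaling, $\|G^0\|\ge\rho$ outside the small cubes.

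There is a network $G$ with $\|G-G^0\|\le\rho/100$ such that, at every marked point, $G$ vanishes and no $\lambda_g$ vanishes. To obtain it, approximate $G^0$ closely by maxima and minima of rational affine functions. Then perturb the constant terms of the gates one after the other. Finally subtract a small piecewise linear function of $u_1$ which has the value $G(p)$ at each $p_1$ and no breakpoint there. The boundary condition of Lemma 4.4 holds for $G$.

*The staircases.* Apply Theorem 4.3. Choose a power of two $\varepsilon\le\min(\varepsilon_0,1/2)$ and put $\delta=\varepsilon\rho/4$. Take $\varepsilon$ so small that $\varepsilon G$ has Lipschitz constant less than 1 and all marked points lie in $\delta\mathbb Z^k$. Put $\omega=2\rho+\delta/2$. Near each marked point define
$$\varphi_i(\ell)=\psi(\ell)+\sigma_i\,\delta\,\operatorname{sign}(\ell-p_i)\quad\text{for}\quad\begin{cases}0<|\ell-p_i|<\omega,&\text{if }\sigma_i=+1,\\ \delta/2<|\ell-p_i|<\omega,&\text{if }\sigma_i=-1.\end{cases}\tag{5}$$
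Elsewhere let $\varphi_i=\psi$. The values at jumps are filled in afterwards. Each downward jump of the added term is cancelled by a jump of $\psi$, so $\varphi_i$ is a staircase within $\frac32\delta$ of the identity.

Formulate each staircase with one variable $v$ and $\kappa=v$. Bound $v$ below by the distinct affine pieces of a primitive of the staircase and above by a large constant, and add $|\ell|\le4$.

*Location of the stationary pairs.* By Lemma 4.4 a stationary pair has $\|G(u)\|\le\rho/2$. So $u=p+h$ for some marked point $p$, with $\|h\|<\rho$, and $\nu=0$. Write $\varepsilon G_i(u)=\varepsilon\sigma_ih_i+\theta_i$, where $|\theta_i|\le\delta/25$. Then $|\ell_i-p_i|<2\rho$ and
$$\eta_i-u_i=(\eta_i-\ell_i)+\frac{\varepsilon\sigma_i(\ell_i-p_i)}{1+\varepsilon\sigma_i}+\frac{\theta_i}{1+\varepsilon\sigma_i}.$$
Suppose that $\sigma_i=+1$ and $\ell_i\ne p_i$, or that $\sigma_i=-1$ and $|\ell_i-p_i|\ge\delta/2$. By (5) the first two terms on the right have the same sign, and the first has absolute value at least $\delta/2$. The third has absolute value at most $2\delta/25$. This contradicts (4).

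Let $R=\{i:\sigma_i=-1\}$. For $i\notin R$ we now have $\ell_i=p_i$, and so $|h_i|\le\delta/25$. For $i\in R$ we have $|\ell_i-p_i|<\delta/2$ and $\eta_i=p_i$, and so $|h_i|\le\delta/10$ by (4). Hence $\eta_j=a_j^\top p$ for every pair $j$. Together with (3) this gives
$$\begin{aligned}(Q_0h)_i&=r_i&&(i\in R),\\ h_i+\varepsilon G_i(p+h)&=0,\qquad w_i(\eta_i-p_i)=(Q_0h)_i-r_i&&(i\notin R).\end{aligned}\tag{6}$$
Let $|h_i|=\|h\|>0$. The Lipschitz bound and $G(p)=0$ exclude $i\notin R$. The $i$th diagonal entry of $Q_0$ exceeds the sum of the other entries of its row by $w_i\ge1$. Therefore
$$\|h\|\le\|r\|<\mu.\tag{7}$$

Take $\mu$ so small that no $\lambda_g$ vanishes within distance $\mu$ of a marked point. Then $p$ determines the tight inequalities. There is one for each gate, two for each $\Gamma_i$ with $i\notin R$, and one for every other $\Gamma_j$.

*Existence and uniqueness.* Fix $p$. Impose these inequalities as equations, set the other multipliers to zero, and add $A'^\top y=c-Q\xi$. This is a square linear system.

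Consider it first for $\varepsilon'=0$. The triangular system (2) determines the gate multipliers, and hence $r$. As in Lemma 4.4, these multipliers are positive and $\|r\|<\mu$. Next, (6), with $G$ replaced by its affine piece at $p$, determines $h$ and $\eta$ uniquely, by the argument for (7). These determine all remaining unknowns. So the system is nonsingular.

Its solution has $\|h\|<\mu$, so all other inequalities are strict. For $i\notin R$ we have $|\eta_i-p_i|<4\mu$, so $\eta_i$ is interior to $\varphi_i(p_i)=[p_i-\delta,p_i+\delta]$. Thus all tight inequalities have positive multipliers. These properties persist for small $\varepsilon'>0$.

Hence each marked point yields exactly one stationary pair, and its support is a complementary base. There are $k+N+|\mathcal J|$ variables and $N+|\mathcal J|+k-|R|$ independent tight inequalities. So the index is $|R|$.

*Genericity.* For each complementary $n$-set $D$, the vectors $(b,c)$ admitting a stationary pair supported in $D$ form a closed polyhedral cone. Our vector is interior to the cones of the bases just found, and lies outside all the others. A small generic rational perturbation of $(b,c)$ preserves this and does not affect $M$. ∎

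### 5.2. Complexity

For part (d) the step $\delta$ has to be exponentially small, so shorter formulations are needed.

**Lemma 5.1.** *Let $\delta=2^{-m}$ and $\alpha\in\{\delta/2,3\delta/2\}$. The staircase $\operatorname{sign}(\ell)\,\delta\,\lceil\max(0,|\ell|-\alpha)/\delta\rceil$ has a formulation computable in time polynomial in $m$.*

**Proof.** Put $q_i=2^{2-i}$ for $1\le i\le m+3$. Minimize $\frac\delta2v_0+\sum_{i\ge1}q_iv_i$ subject to
$$v_0\ge0,\qquad v_0\ge\pm\ell-\alpha,\qquad v_i\ge\pm v_{i-1}-q_i\quad(i\ge1).$$
The additional bounds $|\ell|\le4$ and $v_i\le4$ $(i\ge0)$ make this a polytope. They hold at the optimum found below, so we may ignore them.

Fix $v_0$, and suppose that $i$ is the last subscript with $v_i>|v_{i-1}|-q_i$. Lower $v_i$ to this bound and reset the later variables to their lower bounds. None of them moves more than $v_i$ does. Since $q_i>\sum_{l>i}q_l$, the cost decreases. So the unique optimum for this $v_0$ has $v_i=|v_{i-1}|-q_i$ for all $i$.

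Summing the identities $v_{i-1}^2=(v_i+q_i)^2$ gives
$$\sum_{i\ge1} q_iv_i=\tfrac12(v_0^2-v_{m+3}^2)+\text{const}.$$
For $0\le v_0\le4$, induction shows that $|v_i|$ is the distance from $v_0$ to the nearest odd multiple of $q_i$. Since $q_{m+3}=\delta/2$, the optimal cost has slope $\delta\lceil v_0/\delta\rceil$ on this interval. Being convex, it increases strictly for all $v_0\ge0$. Hence $v_0=\max(0,|\ell|-\alpha)$, and the lemma follows. ∎

The choice $\alpha=\delta/2$ gives $\psi$. Now take $\alpha=3\delta/2$ and add a variable of cost $\delta$, bounded below by $0$ and $\pm\ell-\omega$ and above by 4. This gives the staircase (5) for the single marked point $p=0$ with $\sigma_i=-1$.

**Proof of part (d).** *Finding a stationary point.* Mehta [10, Theorem 14] proved that it is PPAD-hard to find a fixed point of a map $\Phi$ of the square into itself, given by a circuit with maxima, sums and multiplications by rational constants. Rescale the square to $[-1,1]^2$. Then $G(u)=u-\Phi(u)$ is computed by a network of polynomial size, and it satisfies the boundary condition of Lemma 4.4.

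A choice of the maximizing argument at every gate defines a polyhedron of inputs, on which $G$ is affine. If it is nonempty, the minimum of $\|G\|$ over it is the value of an LP of polynomial size. So this minimum is either 0 or at least $2^{-L'}$, for a computable and polynomially bounded $L'$.

Apply the construction with $\varepsilon=\varepsilon_0$, with $2\delta/\varepsilon<2^{-L'}$, and with all $\varphi_j=\psi$. By Theorem 4.3 and Lemma 5.1 this produces admissible data of quadratic rank two in polynomial time. By Lemma 4.4 any stationary point gives a $u$ with $\|G(u)\|<2^{-L'}$. The LP of a polyhedron containing $u$ then has value 0, and its solution is a fixed point of $\Phi$.

*Existence of a stationary vertex.* Fix a network $\bar G$ as in Section 5.1 for the sequence $(0,0,1)$, with $p=0$ and $\rho=1/8$. Let the integer $C$ bound $\|\bar G\|$.

Let a formula in conjunctive normal form with $l$ variables be given. Write $[\,\cdot\,]$ for truncation to the interval $[0,1]$, and put
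$$\tau_0=[4u_1-2],\qquad\tau_i=\min(1,\,3\tau_{i-1},\,3-3\tau_{i-1}),\qquad x_i=[3\tau_{i-1}-1]\qquad(1\le i\le l).$$
Both $[0,\frac13]$ and $[\frac23,1]$ are mapped affinely onto $[0,1]$ by one step of the recursion. Hence every vector of $\{0,1\}^l$ is the value of $x$ on an interval of values $u_1\in[\frac12,\frac34]$ of length $3^{-l}/4$.

Give the literals the values $x_i$ and $1-x_i$. Let $\vartheta(u_1)$ be the maximum, over the clauses, of one minus the largest value of a literal in the clause. Let $G_i$ be the truncation of $\bar G_i$ to $[-2C\vartheta,2C\vartheta]$. Apply the construction to this network with the staircases (5), formulated by Lemma 5.1. Choose $\varepsilon$ and $\delta=\varepsilon\rho/4$ as in Section 5.1, and also so that $\delta\le3^{-l}/4$. Choose $\mu$ smaller than the radius of a fixed neighbourhood of 0 on which the gates of $\bar G$ are affine and $\|\bar G\|<C$. All this takes polynomial time.

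*Case 1: the formula is unsatisfiable.* Rounding $x$ shows that $\vartheta\ge1/2$ everywhere, so $G=\bar G$. The derivation of (7) used only the function $G$ and the staircases. Hence every stationary pair has $\|u\|<\mu$, and every $\ell_j$ is interior to a step.

All gates are affine near this $u$, since those computing $\vartheta$ are constant and the final truncations are inactive. The minimizer $v^j$ is affine along a step, because a convex combination of minimizers is a minimizer there, and minimizers are unique. Varying $u$ therefore moves $\xi$ affinely in a two-dimensional disc contained in $P$ and centred at $\xi$. So $\xi$ is not a vertex.

*Case 2: the formula is satisfiable.* There is an odd multiple $u_1\in[\frac12,\frac34]$ of $\delta/2$ with $\vartheta(u_1)=0$. Put $u_2=u_1$ and $z=z(u)$, and let the $v^j$ be the minimizers. Then $G(u)=0$. Since $\omega<1/2$, we have $\varphi_i(\ell_i)=[u_i-\delta/2,u_i+\delta/2]$ for $i=1,2$. Moreover $\eta_{12}=u_1+u_2$.

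For each gate let one tight lower bound carry the multiplier. For $(\eta_1,\eta_2)$ in the square $\varphi_1(\ell_1)\times\varphi_2(\ell_2)$, equation (2) then defines positive gate multipliers. It also defines an affine function $r(\eta)$ with $\|r(\eta)\|<\mu$. The map $\eta\mapsto(u_i-r_i(\eta)/w_i)_{i=1,2}$ sends the square into its interior. A fixed point of this map solves (3) with $\nu=0$, and so gives a stationary pair $(\xi,y)$.

Let $\tilde\xi\in P$ be any point complementary to $y$. The gate multipliers force $\tilde z=z(\tilde u)$. The other multipliers force each $\tilde v^j$ to be the minimizer, and $\eta_j\in\varphi_j(\tilde\ell_j)$. As $\eta_1,\eta_2$ are interior to their jumps, $\tilde\ell_i=\ell_i$ for $i=1,2$. The map $u\mapsto u+\varepsilon G(u)$ is injective by the Lipschitz bound, so $\tilde\xi=\xi$. Thus the face of $P$ complementary to $y$ is the single point $\xi$, and a stationary vertex exists. ∎

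### 5.3. A special case

The failure of part (b) in quadratic rank two can be checked by hand on a five-dimensional example with $n=12$. Let
$$P=\Bigl\{(\alpha,\beta)\in[-3,0]^3\times[-2,4]^3:\ \sum_j(\alpha_j+\beta_j)=0\Bigr\},\qquad u=\alpha+\beta .$$
Take $A'=A$, $c^\top\xi=-20\sum_j\alpha_j$ and $\xi'^\top Q\xi=\sum_ju'_j\,g_j(u)$, where
$$g_j(u)=7u_j+q\,(u_{j+1}-u_{j-1})$$
with subscripts modulo 3.

The image of any $\ker A_I$ in the $u$-plane is zero, the whole plane, or a line spanned by a difference of two unit vectors. The pairing of two such differences is $\pm14$ or $\pm(7\pm3q)$. Moreover $\sum u_jg_j(u)=7\sum u_j^2$. By Lemma 2.5, $M$ is the same for all $q\in[0,2]$. The data are classical for $q=0$, so they are admissible of quadratic rank two for $q=2$.

Let $q=2$, and let $\pi$ be the multiplier of the equation in a stationary pair. Then $\beta_j$ is at its upper bound if $g_j>\pi$, and at its lower bound if $g_j<\pi$. The same holds for $\alpha_j$ with $\pi-20$ in place of $\pi$. In particular $(\alpha_j,\beta_j)\ne(-3,4)$.

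At a vertex at least five variables are at their bounds, so two of the $u_j$ belong to $\{-5,-2,4\}$. Up to a cyclic shift this leaves three cases.

| $u$ | $g(u)$ | condition required |
|---|---|---|
| $(4,-2,-2)$ | $(28,-26,-2)$ | $\pi-20\le g_2,\ g_3\le\pi$ |
| $(4,-5,1)$ | $(16,-41,25)$ | $g_1\ge\pi=g_3$ |
| $(4,1,-5)$ | $(40,-11,-29)$ | $g_3\le\pi-20,\ \pi=g_2$ |

None of the three conditions can be met, so this program has no stationary vertex.
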